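\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{$K$-Dimensional Coding Schemes Beyond Hilbert Spaces:
Optimal Dimension-Free Rates for Entrywise Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Linear coding schemes generalize at a rate independent of the dimension of the
data when the reconstruction error is a squared Hilbert norm. This paper shows
that the same holds for every homogeneous, H\"older continuous entrywise loss.
For all powers $\|\cdot\|_p^p$ with $0<p<\infty$, the $\alpha$-divergences with
$0<\alpha<1$ and the $\beta$-divergences with $\beta>1$, the worst-case rate is
determined up to logarithmic factors, jointly in the code length $K$ and the
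sample size $m$. In $L_p$ it is $K/\sqrt m$ for $p\le2$ and
$(K^{1+p/2}/m)^{1/p}$ for $p\ge2$. The same rates are attained on adversarial
data sequences. No dimension-free rate exists for the Kullback--Leibler
divergence or for Schatten norms with $p\ne2$.
\end{abstract}

\section{Introduction}

A $K$-dimensional coding scheme consists of a codebook $Y\subseteq\R^K$ and a
class $\cT$ of linear maps from $\R^K$ to the data space. A map $T\in\cT$ is
learned from $m$ observations, and a new point is then represented by the best
member of $T(Y)$. Maurer and Pontil \cite{MP} introduced this common description
of principal component analysis, $K$-means clustering, nonnegative matrix
factorization and sparse coding. For the squared norm of a Hilbert space they
bounded the estimation error by a multiple of $K\sqrt{\ln m/m}$, whatever the
dimension of the data, and they asked whether the order in $K$ is optimal.

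In practice the error is often measured differently. Robust factorizations use
the $\ell_1$ norm \cite{KK}, other $\ell_p$ norms have a large algorithmic
literature \cite{MW,ABH}, and nonnegative factorizations of text and audio use
$\alpha$- and $\beta$-divergences \cite{CCA,FI}. The argument of \cite{MP} does
not apply to these losses. It expands the square, after which the error depends
on a data point only through its norm and $K$ inner products. We show that
dimension-free generalization does not need this structure, and we find the
rates which take the place of $K/\sqrt m$.

Let $0<p<\infty$ and let $L_p=L_p(\Omega,\nu)$ be separable, with $\nu$
$\sigma$-finite and $\|x\|=(\int|x|^pd\nu)^{1/p}$. Counting measure gives $\R^d$
and $\ell_p$. A \emph{loss of degree $p$} is a continuous function
$\phi:\R^2\to\R$ with $\phi(\tau u,\tau v)=\tau^p\phi(u,v)$ for $\tau\ge0$. It
defines a discrepancy and a reconstruction error,
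\[
D(x,z)=\int\phi(x(\omega),z(\omega))\,d\nu(\omega),\qquad
f_T(x)=\inf_{y\in Y}D(x,Ty).
\]
Put $r=\min(p,2)$ and $\varrho(v,v')=|v-v'|^r\max(|v|,|v'|)^{p-r}$. We say that
$\phi$ has \emph{regularity} $\gamma\in(0,1/2]$ if, for some $b,C>0$,
\begin{equation}\label{eq:reg}
|\phi(u,v)-\phi(u',v')|\le C|u-u'|^b+C\varrho(v,v')^\gamma
\qquad(u,v,u',v'\in[-1,1]).
\end{equation}
For $p\le2$ the second term expresses H\"older continuity of order $\gamma p$ in
$v$. Every loss which is H\"older continuous on $[-1,1]^2$ has some positive
regularity.

Following \cite{MP}, let $\|\cT\|_Y=\sup_{T\in\cT}\sup_{y\in Y}\|Ty\|$. For
$R\ge1$ we call the scheme \emph{$R$-bounded} if either $\|\cT\|_Y\le1$, or else
$\|\cT\|_Y\le R$, $0\in Y$ and $\phi(0,\pm1)>0$. Finally let
\[
\kappa=\max(2,\,1+p/2).
\]
Constants $C,c>0$ depend only on $\phi$ and $\gamma$. In particular they never
depend on $(\Omega,\nu)$.

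\begin{theorem}\label{thm:upper}
Let $\phi$ have degree $p$ and regularity $\gamma$, let the scheme be
$R$-bounded, and let $\mu$ be a distribution on the unit ball of $L_p$. For
$\delta\in(0,1)$, with probability at least $1-\delta$ over independent
$x_1,\dots,x_m\sim\mu$,
\[
\sup_{T\in\cT}\Big|\E_\mu f_T-\frac1m\sum_{i=1}^mf_T(x_i)\Big|
\le C\Big(\frac{K^\kappa}{m}\Big)^{\gamma}\ln^4(2mR)
+C\sqrt{\frac{\ln(2/\delta)}{m}}.
\]
\end{theorem}

The excess risk of an empirical minimizer is at most twice this quantity.
Independence of the data is not needed to attain the rate.

\begin{theorem}\label{thm:online}
Let $\phi$ and the scheme be as in Theorem \ref{thm:upper}, and let $\Omega$ be
a finite set of any size. For every $m$ there is a strategy which chooses a
distribution $\pi_i$ on $\cT$ as a function of $x_1,\dots,x_{i-1}$, such that
every sequence $x_1,\dots,x_m$ in the unit ball satisfies
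\[
\frac1m\sum_{i=1}^m\E_{T\sim\pi_i}f_T(x_i)
-\inf_{T\in\cT}\frac1m\sum_{i=1}^mf_T(x_i)
\le C\Big(\frac{K^\kappa}{m}\Big)^{\gamma}\ln^4(2mR).
\]
\end{theorem}

The third result is a lower bound for each individual loss and for all learning
algorithms. Define the worst-case minimax excess risk
\[
\mathcal E_\phi(K,m)=\sup_{(Y,\cT):\,\|\cT\|_Y\le1}\ \inf_{\hat T}\ \sup_\mu\
\Big(\E\,\E_\mu f_{\hat T}-\inf_{T\in\cT}\E_\mu f_T\Big),
\]
where $\hat T$ is any randomized rule which selects a member of $\cT$ from $m$
observations, and $\mu$ is supported on the unit ball.

\begin{theorem}\label{thm:lower}
Let $\phi$ have degree $p$, with $\phi(0,1)>0$ and
$\phi(1,1)<\phi(1,0)+\phi(0,1)$. Let $K\ge20$ and $m\ge1$, and let the dimension
of $L_p$ be infinite, or sufficiently large in terms of $\phi$, $K$ and $m$.
\begin{enumerate}
\item[(a)] $\mathcal E_\phi(K,m)\ge c\min(1,K/\sqrt m)$.
\item[(b)] Suppose that $\phi(1,\pm\tau)-\phi(1,0)=(c_\pm+o(1))\tau^s$ as
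$\tau\downarrow0$, where $0<s<p$ and $\min(c_+,c_-)<0$. Then
\[
\mathcal E_\phi(K,m)\ge c\min(1,K^\kappa/m)^{\min(1/2,\,s/p)}.
\]
\end{enumerate}
\end{theorem}

For the standard losses the bounds match up to the logarithmic factor. The
following rates are verified in Section \ref{sec:examples}. Since a randomly
chosen round of an online strategy is a learning rule, they are also the optimal
rates in Theorem \ref{thm:online}.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l@{\qquad}l}
\hline
Loss & Worst-case rate\\ \hline
$|u-v|^p$, $0<p\le2$ & $K/\sqrt m$\\
$|u-v|^p$, $p>2$ & $(K^{1+p/2}/m)^{1/p}$\\
quantile, Hellinger, Jensen--Shannon & $K/\sqrt m$\\
$\alpha$-divergence, $0<\alpha<1$ & $(K^2/m)^{\min(1/2,\,1-\alpha)}$\\
$\beta$-divergence, $1<\beta\le2$ & $(K^2/m)^{1-1/\beta}$\\
$\beta$-divergence, $\beta>2$ & $(K^{1+\beta/2}/m)^{1/2}$\\ \hline
\end{tabular}
\end{center}

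Thus the degree of the loss fixes the number $K^\kappa$ of observations at which
learning begins. The speed of convergence from there on is set by the behavior
of the loss when a reconstructed entry is much smaller than the true one. The
case $p=2$ shows that the order $K$ in \cite[Theorem 2]{MP} cannot be lowered
for general codebooks.

Work on coding schemes after \cite{MP} has mostly kept the Euclidean error
\cite{VMB,GJBKS,LTX,BLST}. The bounds for general schemes in \cite{GJBKS,LTX}
cover the set of dictionaries and so grow with the dimension of the data, as
does the bound for a robust loss in \cite{Guan}. For clustering with Bregman
divergences see \cite{Fischer}. To our knowledge, no dimension-free bound for
general coding schemes has been published for the losses in the table, the
squared error excepted.

Our proofs draw on several known ideas. As in \cite{MP} we write $T=US$ and
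cover the $K\times K$ matrices $S$, but $U$ now comes from the change of density
of Lewis \cite{Lewis}. Sampling coordinates from this density is the method of
\cite{BLM,SZ}. For $\phi=|u-v|^p$ with $p\ge1$, estimates like our
Lemma \ref{lem:sampling} appear in work on $\ell_p$ regression \cite{MMWY,WY}.
They concern one fixed subspace, while learning ranges over all subspaces. The
main step here is to show that the sampled coordinates carry an amount of
information which is independent of the dimension, and that it can be revealed
in the order in which the data arrive. We then bound a shattering dimension by
the length of a message, in the spirit of \cite{KNR}. The exponent $\kappa$ also
governs the number of bits needed to sketch a subspace of $\ell_p$ \cite{LWW}.
In the lower bound, many labels are stored in one codeword and read by a fixed
nonlinear function. Related devices are used in \cite{Feldman,MS}.

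\section{Examples of coding schemes and losses}\label{sec:examples}

If $\phi(0,\pm1)>0$, then continuity and homogeneity give
$\phi(u,v)\ge c|v|^p-C|u|^p$. Hence there is $c_0=c_0(\phi)\ge1$ such that
$D(x,z)>D(x,0)$ whenever $\|x\|\le1$ and $\|z\|>c_0$. For other losses put
$c_0=1$. Every $R$-bounded scheme then satisfies
\begin{equation}\label{eq:c0}
f_T(x)=\inf\{D(x,Ty):y\in Y,\ \|Ty\|\le c_0\}\qquad(\|x\|\le1).
\end{equation}

\subsection{Four classical schemes}

Suppose that $\phi(0,\pm1)>0$, as is the case for all losses in the table. In
\emph{$K$-means clustering} $Y$ is the standard basis and the centers lie in the
unit ball, so $R=1$. In \emph{sparse coding} $\|Te_k\|\le1$ and
$0\in Y\subseteq[-1,1]^K$, so we can take $R=K^{\max(1,1/p)}$. In
\emph{nonnegative matrix factorization} the $Te_k$ are nonnegative functions of
norm one and $Y$ is the positive orthant. Since $\|Ty\|\ge\max_ky_k$, we may
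replace $Y$ by $[0,c_0]^K$ and take $R=c_0K^{\max(1,1/p)}$.

In \emph{principal component analysis} $T(Y)$ is an arbitrary $K$-dimensional
subspace. If we parametrize it by the map $U$ of Lemma \ref{lem:lewis} below, we
may take for $Y$ the Euclidean ball of radius $c_0K^{1/r-1/2}$, and
$R=c_0K^{1/r}$. In all four cases $\ln R\le C\ln(2K)$.

\subsection{Powers of the $L_p$ norm}

Let $\phi(u,v)=|u-v|^p$. For $p\le2$ this function is H\"older continuous of
order $\min(1,p)\ge p/2$ on $[-1,1]^2$. So $\gamma=1/2$, and part (a) of
Theorem \ref{thm:lower} matches the upper bound. The same applies, with $p=1$,
to the quantile loss $q(u-v)_++(1-q)(v-u)_+$ for $0<q<1$.

For $p>2$ the loss is Lipschitz on the square and
$|v-v'|^p\le2^{p-2}\varrho(v,v')$, so $\gamma=1/p$. Part (b) applies with $s=1$
and $c_+=-p$. Accuracy $\varepsilon$ therefore costs
$K^{1+p/2}/\varepsilon^p$ observations in the worst case, up to logarithms.

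\subsection{Divergences}

For $u,v\ge0$ the $\alpha$- and $\beta$-divergences are given by
\[
\frac{\alpha u+(1-\alpha)v-u^\alpha v^{1-\alpha}}{\alpha(1-\alpha)}
\qquad\text{and}\qquad
\frac{u^\beta}{\beta(\beta-1)}+\frac{v^\beta}{\beta}-\frac{uv^{\beta-1}}{\beta-1}.
\]
We extend divergences to $\R^2$ by taking absolute values of both arguments.

For $0<\alpha<1$ the first has degree $1$, regularity $\min(1/2,1-\alpha)$ and
$s=1-\alpha$. At $\alpha=1/2$ it is a multiple of the squared Hellinger
distance. For $\beta>1$ the second has degree $\beta$ and $s=\beta-1$. Its
regularity is $1-1/\beta$ if $\beta\le2$. It is $1/2$ if $\beta>2$, because the
derivative in $v$ is then at most $C|v|^{\beta/2-1}$ on the square. The
Jensen--Shannon loss $u\ln u+v\ln v-(u+v)\ln\frac{u+v}2$ has degree $1$ and
regularity $1/2$. This completes the table.

In particular, topic models fitted in total variation, Hellinger or
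Jensen--Shannon loss generalize from about $K^2/\varepsilon^2$ documents,
regardless of the size of the vocabulary.

\subsection{Two cases without a dimension-free rate}

The exponents in the table tend to zero as $\alpha\uparrow1$ or
$\beta\downarrow1$. The limit is the Kullback--Leibler loss $u\ln(u/v)-u+v$ of
Lee and Seung \cite{LS}, and there the conclusion fails. Let $K=1$ and
$Y=\{1\}$, and let $\cT$ consist of the probability vectors $z\in\R^d$, so that
the error at $e_i$ is $\ln(1/z_i)$. Let $\mu$ be uniform on $2m$ basis vectors
chosen at random. The optimal risk is $\ln(2m)$. Given the sample, a test point
is new with probability at least $1/2$, and it is then uniform on at least $d-m$
basis vectors. By Jensen's inequality every rule has expected risk at least
$\frac12\ln(d-m)$, which is unbounded in $d$.

The entrywise form of the loss is also essential. Consider the Schatten norm,
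$1\le p<\infty$, defined with the normalized trace on operators on a tensor
product of $2n$ copies of $\R^2$. Index the copies by pairs $(i,\ell)$ with
$i\le n$ and $\ell=\pm1$, and let $X_{i,\ell},Z_{i,\ell}$ be the two real Pauli
matrices acting on the copy $(i,\ell)$. For $\theta\in\{\pm1\}^n$ put
$z_\theta=\prod_iX_{i,\theta_i}$. The symmetric involutions $Z_{i,\ell}$ and
$z_\theta$ anticommute if $\theta_i=\ell$. Otherwise they commute and their
product has trace zero. So $\|Z_{i,\ell}-z_\theta\|^p$ equals $2^{p/2}$ in the
first case and $2^{p-1}$ in the second. For $p\ne2$, learning a single center is
thus as hard as learning an arbitrary binary function on $n$ points. Schatten
classes have the same type and cotype as $L_p$ \cite{TJ}, so Theorem
\ref{thm:upper} cannot be deduced from these invariants.

\section{Proofs}

After some preliminaries we show that the discrepancy on one subspace can be
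estimated from a few random coordinates. We turn this into a bound for the whole
class $\cF=\{f_T:T\in\cT\}$, and then construct the examples for
Theorem \ref{thm:lower}.

\subsection{Notation, definitions and auxiliary results}

On $\R^K$ we write $|\cdot|$ and $\ip\cdot\cdot$ for the Euclidean norm and
inner product. The $\sigma_i$ are independent uniform signs. We put
\[
L=K^{1/r},\qquad \psi(u,v)=\phi(u,v)-\phi(u,0),
\]
so that $KL^p=K^\kappa$. With $M=\max(|u|,|v|,|v'|)$, homogeneity and
\eqref{eq:reg} give
\begin{equation}\label{eq:hom}
|\phi(u,v)|\le CM^p,\qquad
|\psi(u,v)-\psi(u,v')|\le CM^{p(1-\gamma)}\varrho(v,v')^\gamma
\end{equation}
for all real $u,v,v'$. We may assume that $b\le\gamma r$, and then $\phi$ and
$|v|^p$ are jointly H\"older continuous of order $b$ on $[-1,1]^2$. By
\eqref{eq:c0} and H\"older's inequality, $\cF$ is bounded by $C$ and
equicontinuous on the unit ball. In particular the suprema below are measurable.

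The first lemma is due to Lewis \cite{Lewis}, and to Schechtman and Zvavitch
\cite{SZ} for $p<1$. We recall its short proof.

\begin{lemma}\label{lem:lewis}
Let $V\subseteq L_p$ have dimension $K$. There are a probability measure
$dP=w\,d\nu$ and a function $a:\Omega\to\R^K$ with $|a|^2=K$ and
$\E_Paa^\top=I$, such that $Uy=w^{1/p}\ip ay$ maps $\R^K$ onto $V$. Every $y$ in
\[
B=\{y:\|Uy\|\le1\}=\{y:\E_P|\ip ay|^p\le1\}
\]
satisfies $|y|\le L/\sqrt K$, and hence $|\ip ay|\le L$.
\end{lemma}

\begin{proof}
Let the components of $h:\Omega\to\R^K$ be a basis of $V$. Maximize $\det A$
over the compact set of matrices with $\int|Ah|^pd\nu\le1$, and put $g=Ah$. For
every matrix $E$ and small $\tau$ we have
$\det(I+\tau E)^{p/K}\le\int|(I+\tau E)g|^pd\nu$, with equality at $\tau=0$.
Differentiation gives
$\mathrm{tr}\,E=K\int_{g\ne0}|g|^{p-2}\ip g{Eg}d\nu$. Take $w=|g|^p$ and
$a=\sqrt Kg/|g|$, choosing the direction of $a$ arbitrarily where $g=0$.

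Let $y\in B$. If $p\ge2$, then $|y|^2=\E_P\ip ay^2\le1$. If $p<2$, then
$|y|^2\le(\sqrt K|y|)^{2-p}$, that is, $|y|\le K^{1/p-1/2}$. \qed
\end{proof}

We use the dual Sudakov inequality \cite[Section 3.3]{LT}: if $\|\cdot\|_*$ is a
norm on $\R^K$ and $g$ is a standard Gaussian vector, then a Euclidean ball of
radius $\rho$ can be covered by $\exp(C\rho^2(\E\|g\|_*)^2/\delta^2)$ balls of
$\|\cdot\|_*$-radius $\delta$. We also need a standard maximal inequality.

\begin{lemma}\label{lem:max}
Let $q=1/(1-\gamma)$. For a finite set $E\subset\R^N$,
\[
\E\max_{e\in E}\Big|\sum_j\sigma_je_j\Big|
\le3\,(\ln2|E|)^\gamma\max_{e\in E}\|e\|_{\ell_q}.
\]
\end{lemma}

\begin{proof}
Assume $\|e\|_{\ell_q}\le1$ and put $t=\ln2|E|$. The coordinates with
$|e_j|>t^{\gamma-1}$ have $\ell_1$ norm at most $t^\gamma$. The others have
$\ell_2$ norm at most $t^{\gamma-1/2}$, so by the subgaussian maximal inequality
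they contribute at most $\sqrt{2t}\,t^{\gamma-1/2}$. \qed
\end{proof}

A \emph{tree} of depth $n$ is a sequence of maps $x_1,\dots,x_n$ on
$\{\pm1\}^n$ such that $x_i(\sigma)$ depends only on
$\sigma_1,\dots,\sigma_{i-1}$. A class $\cF$ \emph{$\varepsilon$-shatters} the
tree if there is a real-valued tree $h_1,\dots,h_n$ such that for each $\sigma$
some $f\in\cF$ satisfies
\[
\sigma_i\big(f(x_i(\sigma))-h_i(\sigma)\big)\ge\varepsilon/2\qquad(1\le i\le n).
\]
The largest depth of such a tree is the sequential fat-shattering dimension
$\fat_\varepsilon(\cF)$. The sequential Rademacher complexity
$\mathfrak R_m(\cF)$ is the supremum of
$\E\sup_f\frac1m\sum_i\sigma_if(x_i(\sigma))$ over trees of depth $m$. Constant
trees show that it dominates the usual Rademacher averages. The following
results are due to Rakhlin, Sridharan and Tewari \cite{RST1,RST2}.

\begin{theorem}\label{thm:rst}
If the functions in $\cF$ take values in $[-1,1]$, then for $0<\tau\le1$
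\[
\mathfrak R_m(\cF)\le4\tau+\frac{12}{\sqrt m}\int_\tau^1
\sqrt{\fat_\varepsilon(\cF)\ln(2em/\varepsilon)}\,d\varepsilon.
\]
If $\cF$ and its domain are finite, there is a randomized online strategy whose
expected average regret over $m$ rounds is at most $2\mathfrak R_m(\cF)$.
\end{theorem}

\subsection{Sampling coordinates}

In this subsection $P$, $a$ and $B$ are as in Lemma \ref{lem:lewis}. The next
lemma is a version of the entropy estimates of \cite{BLM,SZ} which involves the
number of sampled points and not the size of $\Omega$.

\begin{lemma}\label{lem:entropy}
Let $N\ge2K$ and let $a_1,\dots,a_N\in\R^K$ have length $\sqrt K$. There are
nested partitions $\mathcal P_0=\{B\},\mathcal P_1,\dots$ of $B$ with
$\ln|\mathcal P_l|\le C2^{lr}\ln N$, such that
$\max_j|\ip{a_j}{y-y'}|\le2^{1-l}L$ whenever $y,y'$ lie in one cell of
$\mathcal P_l$.
\end{lemma}

\begin{proof}
Put $t=2+\ln K$ and
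\[
\|y\|_*=\max\Big(\max_j|\ip{a_j}y|,\ \big(\E_P|\ip ay|^t\big)^{1/t}\Big).
\]
For a standard Gaussian vector $g$ all the variables $\ip{a_j}g$ and
$\ip{a(\omega)}g$ have variance $K$, so $\E\|g\|_*\le C\sqrt{K\ln N}$. We
construct $\mathcal P_l$ with cells of $\|\cdot\|_*$-diameter at most
$\delta=2^{1-l}L$. For $l=0$ this holds by Lemma \ref{lem:lewis}.

Let $y$ be the difference of two points in a cell of $\mathcal P_l$. We claim
that $|y|^2\le C\delta^{2-r}$. For $p\ge2$ we have $|y|\le2$. For $p<2$ we have
$\E_P|\ip ay|^p\le4$ and $\E_P|\ip ay|^t\le\delta^t$. Splitting at
$|\ip ay|=e\delta$ and using $\delta^p\le4K$ gives
\[
|y|^2=\E_P\ip ay^2\le4(e\delta)^{2-p}+\delta^t(e\delta)^{2-t}
=4(e\delta)^{2-p}+\delta^2/K\le C\delta^{2-p}.
\]
By the dual Sudakov inequality the cell is covered by
$\exp(CK\delta^{-r}\ln N)\le\exp(C2^{lr}\ln N)$ balls of radius $\delta/4$. They
define $\mathcal P_{l+1}$, and summing a geometric series bounds its size. \qed
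\end{proof}

\begin{lemma}\label{lem:sampling}
Let $\E_P|\xi|^p\le1$, let $0<\varepsilon\le1$, and let
$\omega_1,\dots,\omega_N$ be independent with law $P$, where
$N\ge CL^p\varepsilon^{-1/\gamma}\ln^{1+1/\gamma}(2K/\varepsilon)$. Write
$\xi_j=\xi(\omega_j)$ and $a_j=a(\omega_j)$. Then
\[
\E\sup_{y\in B}\Big|\frac1N\sum_{j=1}^N\psi(\xi_j,\ip{a_j}y)
-\E_P\psi(\xi,\ip ay)\Big|\le\varepsilon.
\]
\end{lemma}

\begin{proof}
Call the left side $Z$. Fix the $\omega_j$ and put
\[
A=\frac1N\sum_j|\xi_j|^p+\sup_{y\in B}\frac1N\sum_j|\ip{a_j}y|^p,\qquad
e(y)=\big(\psi(\xi_j,\ip{a_j}y)\big)_{j\le N}.
\]
Choose a point in each cell of the partitions of Lemma \ref{lem:entropy}, and
let $y_l$ be the point chosen in the cell of $\mathcal P_l$ which contains $y$.
We take $y_0=0$, so that $e(y_0)=0$.

If $y,y'$ share a cell of $\mathcal P_l$, then
$\varrho(\ip{a_j}y,\ip{a_j}{y'})\le4L^p2^{-lr}$ for all $j$. With
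$q=1/(1-\gamma)$, inequality \eqref{eq:hom} therefore gives
\begin{equation}\label{eq:incr}
\|e(y)-e(y')\|_{\ell_q}\le C(L^p2^{-lr})^\gamma(NA)^{1-\gamma}.
\end{equation}
There are at most $|\mathcal P_{l+1}|$ vectors $e(y_{l+1})-e(y_l)$. In
Lemma \ref{lem:max} the powers of $2^{lr}$ cancel, and we obtain
\[
\E_\sigma\sup_{y\in B}\Big|\sum_j\sigma_j\big(e_j(y_{l+1})-e_j(y_l)\big)\Big|
\le C(L^p\ln N)^\gamma(NA)^{1-\gamma}.
\]
Stop at the first $l$ with $2^{lr}\ge N$. Then $l\le C\ln N$, and by
\eqref{eq:incr} and H\"older's inequality the remainder $e(y)-e(y_l)$ has
$\ell_1$ norm at most $CL^{p\gamma}(NA)^{1-\gamma}$. Summation over the levels,
symmetrization and Jensen's inequality yield
\begin{equation}\label{eq:self}
Z\le C\eta_N(\E A)^{1-\gamma},\qquad\eta_N=(L^p/N)^\gamma(\ln N)^{1+\gamma}.
\end{equation}
The assumption on $N$ makes $\eta_N$ smaller than any prescribed multiple of
$\varepsilon$.

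It remains to bound $\E A$. The loss $|v|^p$ has regularity $1/2$, hence also
$\gamma$. Let $Z_0$ be the value of $Z$ for this loss and $\xi=0$. It is finite,
and \eqref{eq:self} gives $Z_0\le C\eta_N(1+Z_0)$. Thus $Z_0\le1$, and in the
general case $\E A\le2+Z_0\le3$. \qed
\end{proof}

\subsection{Proof of the upper bounds}

To describe $f_T$ by the sampled coordinates we would have to name each
$\omega_j$, which costs $\ln|\Omega|$. The following observation avoids this.
As long as all data seen so far are negligible at $\omega_j$ in comparison with
$w(\omega_j)^{1/p}$, the identity of $\omega_j$ is irrelevant. At the first time
$i$ when this fails, $\omega_j$ is almost as likely to be produced by the density
$|x_i|^p$ as by $w$, and the former density does not involve $T$.

\begin{proposition}\label{prop:fat}
Under the assumptions of Theorem \ref{thm:upper}, the class $\cF$ on the unit
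ball of $L_p$ satisfies, for $0<\varepsilon\le1$,
\[
\fat_\varepsilon(\cF)\le
CK^\kappa\varepsilon^{-1/\gamma}\ln^{2+1/\gamma}(2KR/\varepsilon).
\]
\end{proposition}

\begin{proof}
Let a tree of depth $n\ge1$ be $\varepsilon$-shattered, with levels $h_i$ and
maps $T_\sigma$. Fix a representative of each function in the tree. We describe
$T_\sigma$ by a random message from which most of the $\sigma_i$ can be
predicted, and compare it with a message which is useless for prediction.

\smallskip\noindent\emph{Sampling.}
Fix $\sigma$ and write $x_i=x_i(\sigma)$ and $T=T_\sigma$. After adjoining atoms
to $\Omega$ if necessary, the range of $T$ lies in a $K$-dimensional subspace.
Lemma \ref{lem:lewis} gives $T=US$, where the $K\times K$ matrix $S$ satisfies
$|Sy|\le RL/\sqrt K$ on $Y$. Put $\xi_i=x_i/w^{1/p}$ on $\{w>0\}$, so that
$\E_P|\xi_i|^p\le1$. Since $\psi$ is homogeneous and $\psi(u,0)=0$,
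\[
D(x_i,Uy)=D(x_i,0)+\E_P\psi(\xi_i,\ip ay).
\]
Draw $\omega_1,\dots,\omega_N$ independently from $P$, with
$N=\lceil CL^p\varepsilon^{-1/\gamma}\ln^{1+1/\gamma}(2K/\varepsilon)\rceil$,
and write $a_j=a(\omega_j)$ and $\xi_{ij}=\xi_i(\omega_j)$. Let
$c_1=5^{1/p}c_0$ and $M=RL+(32nN)^{1/p}$. For each fixed $i$, the following
three statements hold together with probability at least $7/8$:
\begin{gather}
\Big|D(x_i,0)+\frac1N\sum_j\psi(\xi_{ij},\ip{a_j}y)-D(x_i,Uy)\Big|
\le\frac\varepsilon8\quad\text{for all }y\in c_1B,\label{eq:g1}\\
\frac12\|Uy\|^p\le\frac1N\sum_j|\ip{a_j}y|^p\le\frac32\|Uy\|^p
\quad\text{for all }y\in\R^K,\label{eq:g2}\\
|\xi_{lj}|\le M\quad\text{for all }l\le n,\ j\le N.\label{eq:g3}
\end{gather}
Indeed, each fails with probability at most $1/32$ by Markov's inequality. For
the first two we use Lemma \ref{lem:sampling} with accuracy $\varepsilon/256$,
applied to the losses $\phi(u,c_1v)$ and $|v|^p$.

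\smallskip\noindent\emph{The message.}
Put $\eta=\min(1/M,(c\varepsilon/M^p)^{1/b})$ with $c$ small. Then
$\ln(1/\eta)\le C\ln(nNR)$. Fix three finite sets which do not depend on
$\sigma$:
\begin{itemize}
\item an $\eta$-net $\mathcal A$ in the sphere of radius $\sqrt K$, with
$|\mathcal A|\le(3\sqrt K/\eta)^K$;
\item an $\eta$-net $\mathcal S$ in the ball of radius $RL/\sqrt K$ of the
seminorm $S\mapsto\sup_{y\in Y}|Sy|$, with
$|\mathcal S|\le(3RL/\eta)^{K^2}$;
\item the set $\mathcal G$ of multiples of $\eta^3$ in $[0,1/\eta]$.
\end{itemize}
The message consists of a nearest point $\tilde S\in\mathcal S$ to $S$ and of
$N$ records $(\tilde a_j,\tau_j,t_j,\omega_j)$. Here $\tilde a_j\in\mathcal A$
is nearest to $a_j$, the time $\tau_j$ is the first $i$ with
$|\xi_{ij}|\ge\eta$, and $t_j$ is the largest element of $\mathcal G$ not
exceeding $|\xi_{\tau_jj}|$. If there is no such $i$, the record is
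$(\tilde a_j,\infty,0,*)$, where $*$ is a dummy symbol. Let $\mathbf P_\sigma$
be the law of the message.

\smallskip\noindent\emph{Prediction.}
From a message define
\[
\tilde\xi_{ij}=0\quad(i<\tau_j),\qquad
\tilde\xi_{ij}=t_j\frac{x_i(\omega_j)}{|x_{\tau_j}(\omega_j)|}\quad(i\ge\tau_j),
\]
with the value $0$ if the denominator vanishes. Let $Y'$ be the set of $y\in Y$
with $\frac1N\sum_j|\ip{\tilde a_j}{\tilde Sy}|^p\le2c_0^p$, and put
\[
F_i=D(x_i,0)+\inf_{y\in Y'}\frac1N\sum_j
\psi(\tilde\xi_{ij},\ip{\tilde a_j}{\tilde Sy}).
\]
We predict $\sigma_i=1$ if $F_i>h_i(\sigma)$, and $\sigma_i=-1$ otherwise.

This prediction is correct when \eqref{eq:g1}--\eqref{eq:g3} hold. To see it,
note that for $i\ge\tau_j$ we have
$\tilde\xi_{ij}=\xi_{ij}t_j/|\xi_{\tau_jj}|$, and the last ratio lies in
$[1-\eta^2,1]$. So $|\tilde\xi_{ij}-\xi_{ij}|\le\eta$, and this also holds for
$i<\tau_j$. For $y\in Y$ we have
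$|\ip{\tilde a_j}{\tilde Sy}-\ip{a_j}{Sy}|\le2M\eta$. All these numbers lie in
$[-M,M]$. Hence rounding changes each term in the sums defining $Y'$ and $F_i$
by at most $CM^p\eta^b\le\varepsilon/8$.

By \eqref{eq:g2}, the set $Y'$ then contains every $y\in Y$ with
$\|Ty\|\le c_0$, and $\|Ty\|\le c_1$ for all $y\in Y'$. The first fact and
\eqref{eq:c0} give $\inf_{Y'}D(x_i,Ty)=f_T(x_i)$. The second allows us to apply
\eqref{eq:g1} to $Sy$. Therefore $|F_i-f_T(x_i)|\le\varepsilon/4$, and the
prediction is correct.

Let $\mathcal C$ be the event that at least $3n/4$ of the predictions are
correct. The expected number of errors is at most $n/8$, so
$\mathbf P_\sigma(\mathcal C)\ge1/2$.

\smallskip\noindent\emph{Comparison.}
Define a second law $\mathbf Q_\sigma$ on messages. Draw $\tilde S$ and all
$\tilde a_j,\tau_j,t_j$ independently and uniformly from $\mathcal S$,
$\mathcal A$, $\{1,\dots,n,\infty\}$ and $\mathcal G$. Then draw the $\omega_j$
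independently, with density proportional to $|x_{\tau_j}|^p$. If
$x_{\tau_j}=0$ use any fixed law, and if $\tau_j=\infty$ put $\omega_j=*$.

Under $\mathbf P_\sigma$, the event $\tau_j=i$ implies
$w(\omega_j)\le\eta^{-p}|x_i(\omega_j)|^p$. Since $\|x_i\|\le1$, every measurable
$E\subseteq\Omega$ satisfies
\[
\mathbf P_\sigma(\tau_j=i,\ \omega_j\in E)\le\eta^{-p}\int_E|x_i|^pd\nu
\le\eta^{-p}\,\mathbf Q_\sigma(\omega_j\in E\mid\tau_j=i).
\]
The records are independent under both laws. It follows that
\[
\mathbf P_\sigma\le\Lambda\,\mathbf Q_\sigma,\qquad
\Lambda=|\mathcal S|\big((n+1)|\mathcal A||\mathcal G|\eta^{-p}\big)^N.
\]
As $N\ge K$, we have $\ln(2\Lambda)\le CNK\ln(nNR)$.

Now let $\sigma$ be uniform and draw the message from $\mathbf Q_\sigma$. The
first $i$ predictions are functions of $\sigma_1,\dots,\sigma_{i-1}$, of the
uniformly drawn parts of the message, and of those $\omega_j$ with
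$\tau_j\le i$. Because $x_1,\dots,x_i$ depend only on
$\sigma_1,\dots,\sigma_{i-1}$, these variables are jointly independent of
$\sigma_i$. The number of correct predictions is therefore binomial with
parameters $n$ and $1/2$. Hoeffding's inequality gives
\[
\tfrac12\le\E_\sigma\mathbf P_\sigma(\mathcal C)
\le\Lambda\,\E_\sigma\mathbf Q_\sigma(\mathcal C)\le\Lambda e^{-n/8}.
\]
Thus $n\le CNK\ln(nNR)$, which implies $n\le CNK\ln(NR)$ with a larger constant.
Substituting the value of $N$ completes the proof. \qed
\end{proof}

We deduce that
\begin{equation}\label{eq:rad}
\mathfrak R_m(\pm\cF)\le C(K^\kappa/m)^\gamma\ln^4(2mR).
\end{equation}
This is trivial if $m<K^\kappa$. Otherwise put $\ell=\ln(2mR)$ and divide $\cF$
by its uniform bound. For $\varepsilon\ge1/m$ the integrand in
Theorem \ref{thm:rst} is at most
$C(K^\kappa\varepsilon^{-1/\gamma}\ell^{3+1/\gamma})^{1/2}$. If $\gamma=1/2$,
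the choice $\tau=1/m$ gives $C(K^\kappa/m)^{1/2}\ell^{7/2}$. If $\gamma<1/2$,
the choice $\tau=\min(1,(K^\kappa/m)^\gamma(2\ell)^{1+3\gamma})$ gives $C\tau$.
This proves \eqref{eq:rad}.

Theorem \ref{thm:upper} follows from \eqref{eq:rad}, symmetrization and the
bounded difference inequality, applied to $\cF$ and to $-\cF$.

In Theorem \ref{thm:online} the unit ball is compact. By equicontinuity we can
round its points to a finite set while changing every $f_T$ by at most $1/m$. On
this set $\cF$ has a finite $1/m$-net in the uniform norm. Run the strategy of
Theorem \ref{thm:rst} for the net on the rounded data. Its average regret for
the original problem is at most $2\mathfrak R_m(\cF)+3/m$, and \eqref{eq:rad}
finishes the proof.

\subsection{Proof of the lower bounds}

Let $k=\lfloor(K-1)/19\rfloor\ge1$, and regard $\Gamma=\{\pm1\}^k$ as a group
under coordinatewise multiplication. The codebook is built from a random linear
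code.

\begin{lemma}\label{lem:code}
There are unit vectors $v_t\in\R^{17k}$, $t\in\Gamma$, such that
$\ip{v_t}{v_{t'}}$ depends only on $tt'$, has modulus at most $1/2$ for
$t\ne t'$, and satisfies $2^{-k}\sum_{t'}\exp(k\ip{v_t}{v_{t'}}^2/2)\le3$.
\end{lemma}

\begin{proof}
Let $v_t=(17k)^{-1/2}(\chi_l(t))_{l\le17k}$, with independent uniform characters
$\chi_l$ of $\Gamma$. For $t\ne1$, the number $\ip{v_t}{v_1}$ is an average of
$17k$ independent signs, so $\E\exp(17k\ip{v_t}{v_1}^2/4)\le\sqrt2$. Fix
characters for which
\[
\sum_{t\ne1}\exp(17k\ip{v_t}{v_1}^2/4)\le2^{k+1/2}.
\]
Each term is at most $2^{3k/2}$, whence
$\ip{v_t}{v_1}^2\le(6\ln2)/17<1/4$. The average in the statement is at most
$2^{-k}e^{k/2}+\sqrt2\le3$. \qed
\end{proof}

A \emph{labeling} of $d$ rows is a point
$\theta=(\theta^1,\dots,\theta^d)\in\Gamma^d$. We write
\[
\eta_i(t)=\sqrt k\,\ip{v_{\theta^i}}{v_t}.
\]
Then $\eta_i(\theta^i)=\sqrt k$, and $|\eta_i(t)|\le\sqrt k/2$ for
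$t\ne\theta^i$. If $\theta$ is uniform and $t$ is fixed, the $\eta_i(t)$ are
independent, their law does not depend on $t$, and $\E e^{\eta_i(t)^2/2}\le3$.

The next lemma shows that if a data point can single out the label of its row,
then a coding scheme can simulate binary classification.

\begin{lemma}\label{lem:reduction}
Let $\Theta\subseteq\Gamma^d$ with $|\Theta|\ge2^{3dk/4}$. Suppose that on some
measure space there are functions $x_1,\dots,x_d$ and $z_\theta(t)$, for
$\theta\in\Theta$ and $t\in\Gamma$, all of norm at most $C$. Suppose also that
$z_\theta(t)$ is an affine function of $v_t$ for each $\theta$, and that for some
$\Delta\in(0,1]$
\begin{equation}\label{eq:gap}
D(x_i,z_\theta(t))\ge D(x_i,z_\theta(\theta^i))+\Delta
\qquad(\theta\in\Theta,\ i\le d,\ t\ne\theta^i).
\end{equation}
Then $\mathcal E_\phi(K,m)\ge c\Delta\min(1,\sqrt{dk/m})$ in every $L_p$ of
sufficiently large dimension.
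\end{lemma}

\begin{proof}
Regard $\Theta$ as a class of binary functions $(i,j)\mapsto\theta^i_j$ on
$n=dk$ points. Since $\sum_{l\le n/8}\binom nl<2^{3n/4}$, the Sauer--Shelah
lemma provides a shattered set $J$ with $|J|>n/8$.

Let $\iota=\phi(1,0)+\phi(0,1)-\phi(1,1)>0$. Adjoin to the measure space $2k$
atoms $(j,\ell)$, $j\le k$, $\ell=\pm1$, of mass $\Delta/\iota$, and one atom
$o$ of mass $1$. In $\R\times\R^{2k}\times\R^{17k}\subseteq\R^K$ take the
codebook
\[
Y=\{(1,e_{(j,t_j)},v_t):j\le k,\ t\in\Gamma\}.
\]
For $\theta\in\Theta$ and a number $u_\theta\ge0$ chosen below, define a linear
map $T_\theta$ and data points by
\[
T_\theta(1,e_{(j,t_j)},v_t)=z_\theta(t)+\mathbf 1_{(j,t_j)}+u_\theta\mathbf 1_o,
\qquad x_{i,j,\ell}=x_i+\mathbf 1_{(j,\ell)}.
\]
The $2k$ atoms contribute $\Delta\phi(1,1)/\iota$ to the discrepancy if the data
point and the code use the same atom, and exactly $\Delta$ more otherwise. By
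\eqref{eq:gap} some optimal code for $x_{i,j,\ell}$ has $t=\theta^i$. Therefore
\[
f_{T_\theta}(x_{i,j,\ell})=D(x_i,z_\theta(\theta^i))+u_\theta^p\phi(0,1)
+\Delta\phi(1,1)/\iota+\Delta\,\mathbf 1[\theta^i_j\ne\ell].
\]
Since $\phi(0,1)>0$, we can choose $u_\theta\le C$ so that the average of the
sum of the first two terms over $(i,j)\in J$ does not depend on $\theta$.

Let $\varepsilon=\frac14\min(1,\sqrt{|J|/m})$. For $\sigma\in\{\pm1\}^J$ let
$\mu_\sigma$ be the law of $x_{i,j,\ell}$, where $(i,j)$ is uniform on $J$ and
$\ell=\sigma_{ij}$ with probability $(1+\varepsilon)/2$. As $J$ is shattered,
the excess risk of $T_\theta$ equals $\Delta\varepsilon$ times the fraction of
$J$ on which $\theta$ and $\sigma$ differ. If $\sigma$ and $\sigma'$ differ in
one place, the laws of the samples have relative entropy at most
$3m\varepsilon^2/|J|\le3/16$, and hence total variation distance at most $1/2$.
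For uniform $\sigma$, any rule thus errs on each coordinate with probability at
least $1/4$. Its expected excess risk is at least $\Delta\varepsilon/4$.

Multiplying all functions by a constant brings their norms below $1/2$ and
multiplies the risks by a constant. Only finitely many functions $x_{i,j,\ell}$
and $T_\theta e_l$ are involved, and $D$ is continuous. So we may replace them by
simple functions on a common finite partition, losing at most half of the bound.
By homogeneity, the cells of the partition may be replaced by any disjoint sets
of finite positive measure, after rescaling the values on each cell. This moves
the example into every $L_p$ of sufficiently large dimension. \qed
\end{proof}

We give two constructions of \eqref{eq:gap}. Both use
$h(v)=\phi(1,v)-\phi(0,v)$ and the identity
\begin{equation}\label{eq:split}
D(\mathbf 1_E,z)=\int\phi(0,z)\,d\nu+\int_Eh(z)\,d\nu.
\end{equation}
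The second term will create the gap, and the first will be almost independent of
$t$. The function $h$ is not constant, since $h(0)-h(1)=\iota$. Under the
assumption of part (b) we have $h(\pm\tau)-h(0)=(c_\pm+o(1))\tau^s$, because
$s<p$. In the first construction each row is spread over a Gaussian space.

\begin{lemma}\label{lem:flat}
The hypothesis of Lemma \ref{lem:reduction} holds with $d=k$ and $\Delta=c$.
Under the assumption of part (b) with $s\le p/2$, it holds with $d=Gk$ and
$\Delta=cG^{-s/p}$ for every integer $G\ge1$.
\end{lemma}

\begin{proof}
For the first assertion put $G=\lambda=1$; the value of $s$ is then irrelevant.
For the second put $\lambda=\lambda_0G^{-1/p}$, with a small constant
$\lambda_0\le1$. In both cases $\lambda^p\sqrt G\le\lambda^s$. With $g$ a
standard Gaussian variable, let
\[
h_\lambda(v)=\lambda^{-s}(h(\lambda v)-h(0)),\qquad H(u)=\E h_\lambda(u+g).
\]
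We have $|h_\lambda(v)|\le C(1+|v|)^p$ uniformly in $\lambda\le1$.
Differentiating the Gaussian density gives $|H''(u)|\le C(1+|u|)^p$.

There is a constant $u_0$ with $|H'(u_0)|\ge c$. In the first case this holds
because the Gaussian convolution of a nonconstant continuous function of
polynomial growth is nonconstant. In the second case $h_\lambda$ converges
pointwise, as $\lambda\to0$, to the nonconstant function $c_+v_+^s+c_-v_-^s$. We
choose $u_0$ for this limit, and then $\lambda_0$ by dominated convergence.

Divide the rows into $G$ blocks $I$ of size $k$, and put
$X_I(t)=\frac1k\sum_{i\in I}\eta_i(t)^2$. Call the labeling of a block
\emph{good} if $\max_tX_I(t)\le10$. This has probability at least
$1-2^k3^ke^{-5k}\ge0.95$.

To each block assign its own copy of $\R^{k+1}$ with the standard Gaussian
measure and coordinates $g_0$ and $g_i$, $i\in I$. For $i\in I$, let $x_i$ be
the indicator of $\{g_i>0\}$ in this copy. On the same copy let
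\[
z_\theta(t)=\lambda(u_0+g_0+W),\qquad
W=\pm\frac\rho{\sqrt k}\sum_{i\in I}\eta_i(t)g_i,
\]
where the sign is opposite to that of $H'(u_0)$, and $\rho\le1/4$ is chosen
below. Until then, constants do not depend on $\rho$. If all blocks are good,
$W$ has variance $\rho^2X_I(t)\le10\rho^2\le1$, and
$\|z_\theta(t)\|^p\le CG\lambda^p\le C$. Integrating over $g_0$ and expanding
$H$ around $u_0$ gives
\begin{equation}\label{eq:signal}
\int x_i\,h(z_\theta(t))\,d\nu=\frac{h(0)}2+\lambda^s\Big(\frac{H(u_0)}2
-\frac{\rho\,|H'(u_0)|}{\sqrt{2\pi}}\,\frac{\eta_i(t)}{\sqrt k}+O(\rho^2)\Big).
\end{equation}

The first term of \eqref{eq:split} equals $\lambda^p\sum_I\Psi(\rho^2X_I(t))$,
where the function $\Psi(V)=\E\phi(0,u_0+\sqrt{1+V}g)$ is Lipschitz on $[0,1]$.
Condition the uniform labeling on all blocks being good. The blocks remain
independent. The law of $X_I(t)$ still does not depend on $t$, because goodness
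is preserved when all labels of a block are multiplied by one group element.

Before conditioning, Bernstein's inequality gives
$\Pr(|X_I(t)-\E X_I(t)|>u)\le2e^{-ck\min(u,u^2)}$. Conditioning multiplies this
probability by at most $1/0.95$ and bounds $X_I(t)$ by $10$. So the centered
variables $\Psi(\rho^2X_I(t))$ are conditionally subgaussian, with variance
factor $C\rho^4/k$. A union bound over the $2^k$ values of $t$ shows that, with
conditional probability at least $0.95$, the first term of \eqref{eq:split}
varies with $t$ by at most $C\rho^2\lambda^p\sqrt G\le C\rho^2\lambda^s$.

Let $\Theta$ be the set of labelings with good blocks and with this property.
Its density is at least $0.95^{G+1}\ge2^{-dk/4}$. By \eqref{eq:split} and
\eqref{eq:signal}, inequality \eqref{eq:gap} holds with
$\Delta=\lambda^s(c\rho-C\rho^2)$. Now take $\rho$ small. \qed
\end{proof}

For $p>2$ it is better to concentrate each row on a single atom.

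\begin{lemma}\label{lem:spike}
Let $p>2$ and let the assumption of part (b) hold. Let $d\ge k^{p/2}$, with
$d=\lceil k^{p/2}\rceil$ if $s>p/2$. Then the hypothesis of
Lemma \ref{lem:reduction} holds with $\Delta=c(k^{p/2}/d)^{s/p}$.
\end{lemma}

\begin{proof}
Put $q=k^{p/2}/d\le1$ and $c_*=\min(c_+,c_-)<0$. In $\ell_p^d$ take $x_i=e_i$
and $z_\theta(t)=\pm\rho d^{-1/p}(\eta_i(t))_{i\le d}$, with a sign at which
$c_*$ is attained. The $i$-th entry of $z_\theta(t)$ is $\pm\rho q^{1/p}$ if
$t=\theta^i$, and has at most half this modulus otherwise. For small $\rho$, the
second term of \eqref{eq:split} is therefore larger at $t\ne\theta^i$ than at
$t=\theta^i$ by at least $\frac12|c_*|(1-2^{-s})\rho^sq^{s/p}$.

Let $W_i$ denote either $\phi(0,\pm\eta_i(t))$ or $|\eta_i(t)|^p$. Since
$|\eta_i(t)|\le\sqrt k$ and $\E e^{\eta_i(t)^2/2}\le3$, we have for $l\ge2$
\[
\E|W_i|^l\le C^l\,\E\Big[|\eta_i(t)|^{2p}\big(k^{p/2-1}\eta_i(t)^2\big)^{l-2}\Big]
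\le C\,l!\,(Ck^{p/2-1})^{l-2}.
\]
By Bernstein's inequality \cite[Theorem 2.10]{BLMbook}, the sum
$\sum_i(W_i-\E W_i)$ exceeds $C(\sqrt{du}+k^{p/2-1}u)$ in modulus with
probability at most $2e^{-u}$. Take $u=6k$ and use a union bound. For a set
$\Theta$ of labelings of density at least $0.95$, both choices of $W_i$ and all
$t$ satisfy
\[
\Big|\frac1d\sum_i(W_i-\E W_i)\Big|\le C(\sqrt{k/d}+q)\le C\sqrt q.
\]
On $\Theta$ we thus have $\|z_\theta(t)\|\le C$, and the first term of
\eqref{eq:split} varies with $t$ by at most $C\rho^p\sqrt q$. Finally
$\sqrt q\le2q^{s/p}$, since either $s\le p/2$ or $q\ge1/2$. As $s<p$, a small
constant $\rho$ gives \eqref{eq:gap}. \qed
\end{proof}

Theorem \ref{thm:lower} now follows from Lemma \ref{lem:reduction}. The first
assertion of Lemma \ref{lem:flat} gives part (a), which contains part (b) when
$p\le2$ and $s>p/2$. If $p\le2$ and $s\le p/2$, use the second assertion with
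$G=\lceil m/k^2\rceil$. If $p>2$, use Lemma \ref{lem:spike} with
$d=\lceil\max(k^{p/2},m/k)\rceil$ when $s\le p/2$, and with
$d=\lceil k^{p/2}\rceil$ otherwise.

\section{Concluding remarks}

Dimension-free generalization of linear coding schemes is not a special property
of Hilbert spaces. It holds for all homogeneous, H\"older continuous entrywise
losses, for random and for adversarial data. The reason is that a
$K$-dimensional subspace can be summarized by about $K^{\kappa-1}$ coordinates,
each described by $K$ numbers, and that the data themselves locate the
coordinates whose identity matters. The lower bounds show that a suitable
codebook can make use of essentially all of this information.

Several questions remain. We have not tried to find the correct power of the
logarithm. The lower bounds concern the worst codebook: ours is exponentially
large, and its reconstructions take both signs. A particular scheme, such as
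$\ell_1$ principal component analysis or nonnegative factorization with a
divergence, may have a better dependence on $K$. Finally, a version of
Proposition \ref{prop:fat} without homogeneity would extend the theory to the
Huber loss and to Orlicz spaces.

\begin{thebibliography}{99}

\bibitem{ABH} P. Anderson, A. Bakshi, S.B. Hopkins. Entrywise low-rank
approximation and matrix $p\to q$ norms via global correlation rounding.
arXiv:2604.22699, 2026.

\bibitem{BLMbook} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.

\bibitem{BLM} J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids
by zonotopes. \emph{Acta Math.} 162, 1989.

\bibitem{BLST} M.S. Bucarelli, M.F. Larsen, C. Schwiegelshohn, M.B. Toftrup. On
generalization bounds for projective clustering. \emph{NeurIPS}, 2023.

\bibitem{CCA} A. Cichocki, S. Cruces, S. Amari. Generalized alpha-beta
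divergences and their application to robust nonnegative matrix factorization.
\emph{Entropy} 13, 2011.

\bibitem{Feldman} V. Feldman. Generalization of ERM in stochastic convex
optimization: the dimension strikes back. \emph{NIPS}, 2016.

\bibitem{FI} C. F\'evotte, J. Idier. Algorithms for nonnegative matrix
factorization with the $\beta$-divergence. \emph{Neural Comput.} 23, 2011.

\bibitem{Fischer} A. Fischer. Quantization and clustering with Bregman
divergences. \emph{J. Multivariate Anal.} 101, 2010.

\bibitem{GJBKS} R. Gribonval, R. Jenatton, F. Bach, M. Kleinsteuber, M. Seibert.
Sample complexity of dictionary learning and other matrix factorizations.
\emph{IEEE Trans. Inform. Theory} 61, 2015.

\bibitem{Guan} N. Guan, T. Liu, Y. Zhang, D. Tao, L.S. Davis. Truncated Cauchy
non-negative matrix factorization. arXiv:1906.00495, 2019.

\bibitem{KK} Q. Ke, T. Kanade. Robust $L_1$ norm factorization in the presence
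of outliers and missing data by alternative convex programming. \emph{CVPR},
2005.

\bibitem{KNR} I. Kremer, N. Nisan, D. Ron. On randomized one-round communication
complexity. \emph{Comput. Complexity} 8, 1999.

\bibitem{LT} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem{LS} D.D. Lee, H.S. Seung. Learning the parts of objects by non-negative
matrix factorization. \emph{Nature} 401, 1999.

\bibitem{Lewis} D.R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia
Math.} 63, 1978.

\bibitem{LWW} Y. Li, R. Wang, D.P. Woodruff. Tight bounds for the subspace
sketch problem with applications. \emph{SIAM J. Comput.} 50, 2021.

\bibitem{LTX} T. Liu, D. Tao, D. Xu. Dimensionality-dependent generalization
bounds for $k$-dimensional coding schemes. \emph{Neural Comput.} 28, 2016.

\bibitem{MS} R. Magen, O. Shamir. Initialization-dependent sample complexity of
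linear predictors and neural networks. \emph{NeurIPS}, 2023.

\bibitem{MW} A.V. Mahankali, D.P. Woodruff. Optimal $\ell_1$ column subset
selection and a fast PTAS for low rank approximation. \emph{SODA}, 2021.

\bibitem{MP} A. Maurer, M. Pontil. $K$-dimensional coding schemes in Hilbert
spaces. \emph{IEEE Trans. Inform. Theory} 56, 2010. arXiv:1002.0832.

\bibitem{MMWY} C. Musco, C. Musco, D.P. Woodruff, T. Yasuda. Active linear
regression for $\ell_p$ norms and beyond. \emph{FOCS}, 2022.

\bibitem{RST1} A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and
uniform martingale laws of large numbers. \emph{Probab. Theory Related Fields}
161, 2015.

\bibitem{RST2} A. Rakhlin, K. Sridharan, A. Tewari. Online learning via
sequential complexities. \emph{J. Mach. Learn. Res.} 16, 2015.

\bibitem{SZ} G. Schechtman, A. Zvavitch. Embedding subspaces of $L_p$ into
$\ell_p^N$, $0<p<1$. \emph{Math. Nachr.} 227, 2001.

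\bibitem{TJ} N. Tomczak-Jaegermann. The moduli of smoothness and convexity and
the Rademacher averages of trace classes $S_p$ $(1\le p<\infty)$. \emph{Studia
Math.} 50, 1974.

\bibitem{VMB} D. Vainsencher, S. Mannor, A.M. Bruckstein. The sample complexity
of dictionary learning. \emph{J. Mach. Learn. Res.} 12, 2011.

\bibitem{WY} D.P. Woodruff, T. Yasuda. Coresets for multiple $\ell_p$
regression. arXiv:2406.02432, 2024.

\end{thebibliography}
\end{document}
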